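\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\EE}{\mathsf{E}}

\title[Computing the $2$-summing norm with few vectors]{The Best Constant for Computing the $2$-Summing Norm with Few Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

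\begin{abstract}
Tomczak-Jaegermann proved in 1979 that the $2$-summing norm of an operator of rank $n$ can be computed with $n$ vectors, up to a universal factor. The standard value of this factor is $\sqrt2$. We show that the optimal value is $3\pi/8$, over both the real and the complex field. More generally, for $K\ge n$ vectors the optimal dimension-free factor is the reciprocal of the mean square root of the Marchenko--Pastur law with ratio $n/K$. The proof expresses the $2$-summing norm through trace duality, and reduces the selection of vectors to a convex problem over frame operators. As a consequence, projective measurements attain at least $64/(9\pi^2)$ times the optimal success probability in every quantum state discrimination problem, and this constant is sharp.
\end{abstract}

\maketitle

\section{Introduction}
The \emph{$2$-summing norm} measures an operator by testing it on families of vectors. Let $T\colon X\to Y$ be a bounded operator between normed spaces. Call $x_1,\dots,x_K\in X$ \emph{admissible} if $\norm{\sum_i\alpha_ix_i}^2\le\sum_i|\alpha_i|^2$ for all scalars $\alpha_i$, and put
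\[
\pi_2^{(K)}(T)\Let\sup\Bigl\{\Bigl(\sum_{i=1}^K\norm{Tx_i}^2\Bigr)^{1/2}\Bigm|(x_i)_{i=1}^K\text{ admissible}\Bigr\},\qquad
\pi_2(T)\Let\sup_K\pi_2^{(K)}(T).
\]
This article determines how much of $\pi_2(T)$ can be lost when the number of test vectors is limited to the rank of $T$, or to a fixed multiple of it.

A planar example shows that some loss is unavoidable. Take unit vectors $v_1,v_2,v_3\in\R^2$ at mutual angles $2\pi/3$, and let $T\colon\ell_2^2\to\ell_\infty^3$ record the inner products with them. The three vectors $\sqrt{2/3}\,v_j$ are admissible and give $\sum_j\norm{Tx_j}^2=2$. Two orthonormal vectors cannot both be aligned with the $v_j$. The best pair misses by an angle $\pi/12$ on each side and gives only $2\cos^2(\pi/12)$. The question is how large this loss can become in high dimensions.

The same question arises in quantum measurement. A system of dimension $n$ is prepared in one of several known states, and we must guess which. An optimal measurement may need more than $n$ outcomes, and is then realized with an auxiliary system. A projective measurement of the system alone has at most $n$ outcomes. We shall see that the two optimal success probabilities are $\pi_2(T)^2$ and $\pi_2^{(n)}(T)^2$ for a suitable $T$.

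Answering a question of Figiel, Tomczak-Jaegermann \cite{TJ79} proved that $\pi_2^{(n)}(T)\ge\tau\,\pi_2(T)$ for every $T$ of rank $n$, and placed the best universal constant $\tau$ between $1/2$ and $\cos(\pi/12)$. The lower estimate became $1/\sqrt2$ in \cite[Theorem 18.4]{TJ89}. This is the form in current use, see for instance \cite[Proposition C.10]{ALPSW}, and we know of no improvement. Analogues for other summing norms were obtained by Szarek \cite{Sz}, Johnson and Schechtman \cite{JS}, and Defant and Junge \cite{DJ}. On the quantum side, Oszmaniec and Biswas \cite[Section 5]{OB} asked for the largest advantage of general over projective measurements in state discrimination. Kotowski and Oszmaniec \cite{KO} derived a dimension-free bound from stronger statements about simulating measurements. Their results guarantee a fraction $0.02$ of the optimum without an auxiliary system, $1/8$ with an auxiliary qubit, and $1-O(k^{-1/2})$ with an auxiliary system of dimension $k$.

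Our approach has a parallel in the work of Sheriff and Chatterjee \cite{SC} on least squares dictionaries. They seek unit vectors $d_i$ that represent a random vector with second moment $\Sigma$ at the least mean square cost. Their key step is to replace the dictionary by its frame operator $\sum_id_id_i^*$. This yields a convex matrix problem with an explicit solution, whose value is proportional to $(\tr\Sigma^{1/2})^2$. The same value appears here: trace duality identifies $\pi_2^{(K)}(T)^2$ with the worst cost over distributions having $K$ atoms. To find such a distribution we select atoms at random. After a Gaussian integral transform, the geometry of the atoms enters only through a weighted frame operator, and we optimize over that matrix in closed form. The outcome is the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item The best constant is $\tau=8/(3\pi)=0.8488\ldots$, for real and for complex scalars.
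\item The best dimension-free constant is found for every redundancy $K/n\ge1$. In particular, the redundancy needed to compute $\pi_2$ within a factor $1+\varepsilon$ is asymptotic to $1/(8\varepsilon)$.
\item The supremum over all dimensions of the advantage of general over projective measurements is $9\pi^2/64=1.3879\ldots$. The corresponding supremum is found for every dimension of the auxiliary system.
\end{itemize}

Section \ref{s:main} states the results and derives their consequence for measurements. Section \ref{s:det} establishes the determinant inequality on which they rest. The main proofs follow in Section \ref{s:proofs}, and Section \ref{s:end} lists what remains open.

\subsection*{Notations}
The scalar field $\F$ is $\R$ or $\C$, and $\ell_2^m$ is $\F^m$ with the Euclidean norm and standard basis $(e_i)$. A star denotes the conjugate transpose. We write $A\succeq0$ and $A\succ0$ for positive semidefinite and positive definite matrices, and $\norm{V}_1\Let\tr(VV^*)^{1/2}$ for the trace norm. Functions of Hermitian matrices are defined through the eigenvalues. For a finitely supported probability distribution $\mu$ on $\F^m$ we set $\Sigma_\mu\Let\int vv^*\,d\mu(v)$.

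\section{The few-vector problem and its solution}\label{s:main}
For integers $K\ge n\ge1$, let $C_\F(n,K)$ be the least $C$ such that
\[
\pi_2(T)\le C\,\pi_2^{(K)}(T)
\]
for all operators of rank at most $n$ between normed spaces over $\F$.

For $0<y\le1$ the \emph{Marchenko--Pastur law} $\MP_y$ is the probability measure with density
\[
\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi ys}\quad\text{on }[s_-,s_+],\qquad s_\pm\Let(1\pm\sqrt y)^2.
\]
It has mean $1$ and variance $y$; see \cite[Chapter 3]{BS}. Our constants are values of the continuous function
\[
\gamma(y)\Let\int\sqrt s\;d\MP_y(s).
\]
In particular,
\[
\gamma(1)=\frac1{2\pi}\int_0^4\sqrt{4-s}\,ds=\frac8{3\pi}.
\]
We first treat distributions (Step I) and then pass to operators (Step II).

\subsection{Step I: distributions with few atoms}
By \cite[Theorems 2.1 and 2.3]{SC}, the least mean square cost of representing a distribution $\mu$ on $\R^m$ with a dictionary of $L\ge m$ unit vectors is $(\tr\Sigma_\mu^{1/2})^2/L$. Our first theorem says that a few atoms of $\mu$, suitably reweighted, account for most of this cost.

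\begin{theorem}\label{t:atoms}
Let $\mu$ be a finitely supported distribution on $\F^m$, and suppose that $\rank\Sigma_\mu\le n\le K$. There is a distribution $\mu'$, supported on at most $K$ atoms of $\mu$, such that
\[
\tr\Sigma_{\mu'}^{1/2}\ge\gamma(n/K)\,\tr\Sigma_\mu^{1/2}.
\]
\end{theorem}

\subsection{Step II: operators of finite rank}
The link with summing norms is the following form of the duality between the operator norm and the trace norm.

\begin{lemma}\label{l:dual}
Let $T\colon\ell_2^m\to Y$, and let $\mathcal V\subset\F^m$ be a compact set such that $\norm{Tx}=\max_{v\in\mathcal V}|v^*x|$ for all $x$. Then, for every $K\ge1$,
\[
\pi_2^{(K)}(T)=\max\bigl\{\tr\Sigma_\mu^{1/2}\bigm|\mu\text{ is supported on at most $K$ points of }\mathcal V\bigr\}.
\]
\end{lemma}

Our main result is:

\begin{theorem}\label{t:main}
Let $\F=\R$ or $\F=\C$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
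\item For all $K\ge n$, every operator $T$ of rank at most $n$ satisfies
\[
\pi_2^{(K)}(T)\ge\gamma(n/K)\,\pi_2(T).
\]
\item If $K_n\ge n$ and $n/K_n\to y\in(0,1]$, there are nonzero operators $T_n\colon\ell_2^n\to\ell_\infty^{n^2}$ with
\[
\pi_2^{(K_n)}(T_n)\big/\pi_2(T_n)\longrightarrow\gamma(y).
\]
\end{enumerate}
Consequently $C_\F(n,K_n)\to1/\gamma(y)$, and
\[
\sup_nC_\F(n,n)=\lim_{n\to\infty}C_\F(n,n)=\frac{3\pi}8.
\]
\end{theorem}

\subsection{Discussion and a numerical example}
\begin{remark}
The law $\MP_y$ is supported within $3\sqrt y$ of its mean, so Taylor's formula gives $\gamma(y)=1-y/8+O(y^{3/2})$. Also, $\gamma<1$ by Jensen's inequality, and $\gamma$ is nonincreasing by Lemma \ref{l:MP} below. Theorem \ref{t:main} therefore shows that, for $\kappa\ge1$, we have $C_\F(n,\lceil\kappa n\rceil)\le1+\varepsilon$ for all $n$ exactly when $\gamma(1/\kappa)\ge1/(1+\varepsilon)$. The least such $\kappa$ is asymptotic to $1/(8\varepsilon)$ as $\varepsilon\to0$. Approximating the matrix $\Sigma_\mu$ itself by spectral sparsification \cite{BSS} gives only the order $\varepsilon^{-2}$.
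\end{remark}

\begin{remark}
Independent sampling of the atoms does not typically reach the constant in Theorem \ref{t:atoms}. If $\mu$ is uniform on an orthonormal basis of $\F^n$, then $n$ independent samples contain about $(1-1/e)n$ distinct atoms. Even after optimal reweighting, the ratio is about $\sqrt{1-1/e}=0.795\ldots$. Our proof uses samples that repel one another.
\end{remark}

\begin{example}
Return to the three vectors of the Introduction. For a distribution on unit vectors in the plane,
\[
(\tr\Sigma_\mu^{1/2})^2=1+2\sqrt{\det\Sigma_\mu}\le2.
\]
The uniform distribution on $v_1,v_2,v_3$ gives equality. Two of these vectors, with weights $p$ and $1-p$, give $\det\Sigma_\mu=3p(1-p)/4$. By Lemma \ref{l:dual},
\[
\frac{\pi_2^{(2)}(T)}{\pi_2(T)}=\Bigl(\frac{2+\sqrt3}4\Bigr)^{1/2}=\cos\frac\pi{12}=0.9659\ldots.
\]
The infimum of this ratio over all operators and all ranks, at a given redundancy, is tabulated below.
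\[
\begin{array}{c|cccc}
K/n&1&2&3&4\\\hline
\gamma(n/K)&0.8488&0.9328&0.9564&0.9677\\
\gamma(n/K)^2&0.7205&0.8701&0.9147&0.9364
\end{array}
\]
\end{example}

\subsection{Discrimination of quantum states}
An \emph{ensemble} on $\C^n$ is a finite family of matrices $W_j\succeq0$ with $\sum_j\tr W_j=1$. Each $W_j$ is a state multiplied by its prior probability. The optimal probability of identifying the state is
\[
\mathsf P\Let\max\Bigl\{\sum_j\tr(W_jE_j)\Bigm|E_j\succeq0,\ \sum_jE_j=I\Bigr\}.
\]
With a projective measurement and an auxiliary system of dimension $k$, it is
\[
\mathsf P_k\Let\max\sum_j\tr\bigl((W_j\otimes e_1e_1^*)\Pi_j\bigr),
\]
where the $\Pi_j$ are orthogonal projections on $\C^n\otimes\C^k$, possibly zero, that sum to the identity. The case $k=1$ uses no auxiliary system. By linearity, classical randomization and relabelling of outcomes do not increase $\mathsf P_k$.

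\begin{proposition}\label{p:quantum}
Every ensemble satisfies $\mathsf P_k\ge\gamma(1/k)^2\,\mathsf P$. For each $k$, no larger constant is valid in all dimensions, even for ensembles of pure states. In particular, the supremum of $\mathsf P/\mathsf P_1$ is $9\pi^2/64$.
\end{proposition}

\begin{proof}
Define $T$ from $\ell_2^n$ to an $\ell_\infty$-sum of copies of $\ell_2^n$ by $Tx\Let(W_j^{1/2}x)_j$. Then $\norm{Tx}^2=\max_jx^*W_jx$. We claim that
\begin{equation}\label{e:quantum}
\mathsf P=\pi_2(T)^2,\qquad\mathsf P_k=\pi_2^{(kn)}(T)^2.
\end{equation}

A family $(q_i)$ in $\ell_2^n$ is admissible if and only if $\sum_iq_iq_i^*\preceq I$. Decomposing each $E_j$ into rank-one terms gives $\mathsf P\le\pi_2(T)^2$. Conversely, given an admissible family, assign each $q_iq_i^*$ to an outcome $j$ that maximizes $q_i^*W_jq_i$, and assign $I-\sum_iq_iq_i^*$ to any outcome. This gives $\mathsf P\ge\pi_2(T)^2$.

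Next let $Jx\Let x\otimes e_1$. A projective measurement is an orthonormal basis $(b_i)$ of $\C^n\otimes\C^k$ together with an assignment of its vectors to outcomes. The best assignment succeeds with probability $\sum_i\norm{TJ^*b_i}^2$. The matrices $Q$ with columns $J^*b_i$ are exactly the $n\times kn$ matrices with $QQ^*=I$, because every such matrix extends to a unitary one. By the singular value decomposition, their convex hull is the set of all $n\times kn$ contractions. Since $Q\mapsto\sum_i\norm{TQe_i}^2$ is convex, its maxima over the two sets agree. This proves \eqref{e:quantum}.

The inequality now follows from Theorem \ref{t:main}(i). The operators in Theorem \ref{t:main}(ii), with $K_n=kn$, have the form $x\mapsto(g_j^*x)_j$. After scaling, they correspond to the pure-state ensembles $W_j=g_jg_j^*/\sum_l\norm{g_l}^2$, which proves sharpness.
\end{proof}

\section{A determinant inequality for random dictionaries}\label{s:det}
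Throughout this section, $d_1,\dots,d_N\in\C^n$ are unit vectors and $\nu_1,\dots,\nu_N$ are positive probabilities with
\begin{equation}\label{e:iso}
n\sum_{j=1}^N\nu_jd_jd_j^*=I.
\end{equation}
Real vectors are included as a special case. Fix $K\ge n$, and put $y\Let n/K$ and $\rho\Let K/n$. We draw indices $j_1,\dots,j_K$ as follows.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item Draw $(j_1,\dots,j_n)$ with probability
\[
\frac{n^n}{n!}\,\bigl|\det\begin{pmatrix}d_{j_1}&\cdots&d_{j_n}\end{pmatrix}\bigr|^2\,\nu_{j_1}\cdots\nu_{j_n}.
\]
\item Draw $j_{n+1},\dots,j_K$ from $\nu$, independently of each other and of (S1).
\end{enumerate}
This is the volume-rescaled sampling of Derezi\'nski, Warmuth and Hsu \cite{DWH}, a close relative of the proportional volume sampling of Nikolov, Singh and Tantipongpipat \cite{NST}. For any numbers $f_1,\dots,f_N$, the Cauchy--Binet formula gives
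\begin{equation}\label{e:CB}
\EE\prod_{i=1}^nf_{j_i}=\det\Bigl(n\sum_j\nu_jf_jd_jd_j^*\Bigr).
\end{equation}
Taking $f\equiv1$ confirms that (S1) defines a probability distribution. Replacing $f$ by $1+tf$, differentiating at $t=0$, and adding the contribution of (S2), we get
\begin{equation}\label{e:marg}
\EE\sum_{i=1}^Kf_{j_i}=K\sum_j\nu_jf_j.
\end{equation}

We study the normalized frame operator of the sample,
\[
S\Let y\sum_{i=1}^Kd_{j_i}d_{j_i}^*,
\]
and compare it with the Marchenko--Pastur law through the function
\[
\psi_y(a)\Let\int\log(1+as)\,d\MP_y(s),\qquad a\ge0.
\]

\begin{theorem}\label{t:det}
For every $n\times n$ matrix $A\succ0$,
\[
\EE\log\det(I+AS)\ge\tr\psi_y(A).
\]
\end{theorem}

It is essential that $A$ is arbitrary, since Theorem \ref{t:atoms} places no condition on the spectrum of $\Sigma_\mu$. We shall pass from logarithms to square roots by the elementary identity
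\begin{equation}\label{e:sqrt}
\sqrt s=\frac1{2\pi}\int_0^\infty\log(1+as)\,a^{-3/2}\,da,\qquad s\ge0.
\end{equation}

The proof of Theorem \ref{t:det} needs three lemmas. The first is a variational form of a formula of Verd\'u and Shamai \cite{VS}.

\begin{lemma}\label{l:MP}
For $a\ge0$ and $0<y\le1$,
\begin{equation}\label{e:var}
\psi_y(a)=\min_{x>0}\Bigl\{\log(1+ax)+\frac{x-1-\log x}y\Bigr\}.
\end{equation}
The minimizer $x_a$ is the unique positive solution of
\begin{equation}\label{e:stat}
\frac a{1+ax}+\frac1y\Bigl(1-\frac1x\Bigr)=0.
\end{equation}
Moreover, $\gamma$ is nonincreasing on $(0,1]$.
\end{lemma}

\begin{proof}
The left side of \eqref{e:stat} is the derivative of the objective in \eqref{e:var}. Multiplied by $yx$, it becomes $x-1+yax/(1+ax)$, which increases strictly from $-1$ to $\infty$. Hence the minimizer is unique. It is smooth in $a$ by the implicit function theorem.

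Put $\eta\Let1/(1+ax_a)$. Then \eqref{e:stat} reads $x_a=1-y+y\eta$, so
\[
\eta\bigl(1+a(1-y)+ay\eta\bigr)=1.
\]
This equation has exactly one positive root. The Stieltjes transform $G(\zeta)\Let\int(s-\zeta)^{-1}d\MP_y(s)$ satisfies $G\cdot(1-y-\zeta-y\zeta G)=1$ \cite[Chapter 3]{BS}. Taking $\zeta=-1/a$ for $a>0$ shows that the positive root is $\eta=\int(1+as)^{-1}d\MP_y(s)$.

By stationarity, the derivative in $a$ of the right side of \eqref{e:var} is
\[
\frac{x_a}{1+ax_a}=\frac{1-\eta}a=\int\frac s{1+as}\,d\MP_y(s)=\psi_y'(a).
\]
Both sides of \eqref{e:var} vanish at $a=0$, so they agree. Finally, $x-1-\log x\ge0$, so $\psi_y(a)$ is nonincreasing in $y$. By \eqref{e:sqrt}, the same holds for $\gamma(y)=\frac1{2\pi}\int_0^\infty\psi_y(a)a^{-3/2}da$.
\end{proof}

Fix $A\succ0$. Let $z$ be a complex Gaussian vector with density $\pi^{-n}e^{-\norm z^2}$ on $\C^n$. Diagonalization shows that
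\begin{equation}\label{e:gauss}
\EE_ze^{-z^*Wz}=\frac1{\det(I+W)}\qquad\text{for all }W\succeq0.
\end{equation}
Define weights, and a weighted frame operator, by
\[
f_j(z)\Let\exp\bigl(-y\,|d_j^*A^{1/2}z|^2\bigr),\qquad F_z\Let n\sum_j\nu_jf_j(z)\,d_jd_j^*\succ0.
\]
The law of $F_z$ depends on the dictionary, but it always satisfies the following identity. The proof combines the Poisson expectation of a determinant, used for random designs in \cite{DLM}, with the cancellation of a determinant against a Gaussian integral, which is familiar from the supersymmetric method in random matrix theory.

\begin{lemma}\label{l:identity}
$\displaystyle\EE_z\Bigl[\det(I+AF_z)\,e^{\rho(\tr F_z-n)}\Bigr]=1.$
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_N$ be independent Poisson variables with means $K\nu_j$, and put
\[
W\Let y\sum_j\xi_j\,A^{1/2}d_jd_j^*A^{1/2}.
\]
By \eqref{e:gauss} and Tonelli's theorem,
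\begin{equation}\label{e:one}
\EE_z\EE_\xi\bigl[\det(I+W)\,e^{-z^*Wz}\bigr]=1.
\end{equation}
Fix $z$. Then $e^{-z^*Wz}=\prod_jf_j(z)^{\xi_j}$. Multiplying the law of $\xi$ by this factor gives the law of independent Poisson variables with means $K\nu_jf_j(z)$, multiplied by the constant
\[
\exp\Bigl(K\sum_j\nu_j\bigl(f_j(z)-1\bigr)\Bigr)=e^{\rho(\tr F_z-n)}.
\]
The function $\det(I+W)$ is affine in each $\xi_j$, because each $\xi_j$ multiplies a matrix of rank one. Its expectation under the new law is therefore its value at the new means. Since $yK=n$, this value is $\det(I+A^{1/2}F_zA^{1/2})=\det(I+AF_z)$. Substitution in \eqref{e:one} finishes the proof.
\end{proof}

We now let the frame operator range over all positive definite matrices and solve the resulting convex problem (compare \cite{SC}). Let $M\succ0$ be obtained from $A$ by replacing each eigenvalue $a$ by $x_a$. For $F\succ0$ define
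\[
\Phi(F)\Let\log\det(I+AF)-\log\det F+\rho(\tr F-n)-(\rho-1)\bigl(\tr(M^{-1}F)-n\bigr).
\]

\begin{lemma}\label{l:convex}
For every $F\succ0$,
\[
\Phi(F)\ge\Phi(M)=\tr\psi_y(A)+(\rho-1)\log\det M.
\]
\end{lemma}

\begin{proof}
Write $\log\det(I+AF)=\log\det A+\log\det(A^{-1}+F)$. Put $R_1\Let F^{-1}$ and $R_2\Let(A^{-1}+F)^{-1}$, so that $R_1\succeq R_2\succ0$. The second derivative of $\Phi$ at $F$ in a Hermitian direction $H$ is
\[
\tr(R_1HR_1H)-\tr(R_2HR_2H)=\tr\bigl((R_1-R_2)\,H(R_1+R_2)H\bigr).
\]
This is the trace of a product of two positive semidefinite matrices, so $\Phi$ is convex. Its gradient at $M$ is
\[
(A^{-1}+M)^{-1}-M^{-1}+\rho I-(\rho-1)M^{-1}=A(I+AM)^{-1}+\rho(I-M^{-1}),
\]
which vanishes by \eqref{e:stat}. Thus $M$ is a global minimizer. Finally, \eqref{e:var} gives
\[
\tr\psi_y(A)=\log\det(I+AM)+\rho(\tr M-n-\log\det M),
\]
and the stated value of $\Phi(M)$ follows.
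\end{proof}

\begin{proof}[Proof of Theorem \ref{t:det}]
Put $w_j\Let d_j^*M^{-1}d_j>0$, and consider the positive random variable
\[
\Xi\Let\frac{\prod_{i=n+1}^Kw_{j_i}}{\det(I+AS)}.
\]
Applying \eqref{e:gauss} to $A^{1/2}SA^{1/2}$ gives $\det(I+AS)^{-1}=\EE_z\prod_{i=1}^Kf_{j_i}(z)$. For fixed $z$ we average over the indices. By \eqref{e:CB}, the first $n$ indices contribute $\det F_z$. Each remaining index contributes
\[
\sum_j\nu_jw_jf_j(z)=\frac{\tr(M^{-1}F_z)}n.
\]
Using $t\le e^{t-1}$, then the definition of $\Phi$, and then Lemmas \ref{l:convex} and \ref{l:identity}, we obtain
\begin{align*}
\EE\Xi&=\EE_z\Bigl[\det F_z\,\Bigl(\frac{\tr(M^{-1}F_z)}n\Bigr)^{K-n}\Bigr]\\
&\le\EE_z\Bigl[\det F_z\;e^{(\rho-1)(\tr(M^{-1}F_z)-n)}\Bigr]\\
&=\EE_z\Bigl[e^{-\Phi(F_z)}\det(I+AF_z)\,e^{\rho(\tr F_z-n)}\Bigr]\le e^{-\Phi(M)}.
\end{align*}
Jensen's inequality gives $\EE\log\Xi\le-\Phi(M)$, that is,
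\begin{equation}\label{e:almost}
\EE\log\det(I+AS)\ge\Phi(M)+(K-n)\sum_j\nu_j\log w_j.
\end{equation}
Since $d_j$ is a unit vector, concavity of the logarithm gives $\log w_j\ge-d_j^*(\log M)d_j$. By \eqref{e:iso},
\[
(K-n)\sum_j\nu_j\log w_j\ge-\frac{K-n}n\tr\log M=-(\rho-1)\log\det M.
\]
Inserting this and the value of $\Phi(M)$ into \eqref{e:almost} proves the theorem.
\end{proof}

\begin{corollary}\label{c:sqrt}
For every $n\times n$ matrix $\Sigma\succ0$,
\[
\EE\tr\bigl(\Sigma^{1/2}S\Sigma^{1/2}\bigr)^{1/2}\ge\gamma(y)\,\tr\Sigma^{1/2}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:det} with $A=a\Sigma$, multiply by $a^{-3/2}/(2\pi)$, and integrate over $a>0$. All integrands are nonnegative, so the order of integration is immaterial. By \eqref{e:sqrt}, the left side becomes $\EE\tr(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}$. On the right side, each eigenvalue $\sigma$ of $\Sigma$ contributes $\int\sqrt{\sigma s}\,d\MP_y(s)=\gamma(y)\sqrt\sigma$.
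\end{proof}

\section{Proofs of Theorem \ref{t:atoms}, Lemma \ref{l:dual}, and Theorem \ref{t:main}}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:atoms}}
\begin{proof}
Write $\Sigma\Let\Sigma_\mu$. The case $\Sigma=0$ is trivial. All atoms lie in the range of $\Sigma$, and $\gamma$ is nonincreasing. We may therefore restrict to that range and assume that $m=n$ and $\Sigma\succ0$.

Let $v_1,\dots,v_N$ be the nonzero atoms, with masses $\mu_1,\dots,\mu_N$. We construct a random distribution $\mu'$ in three steps.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Put $\lambda_j\Let v_j^*\Sigma^{-1}v_j$, $d_j\Let\Sigma^{-1/2}v_j/\sqrt{\lambda_j}$, and $\nu_j\Let\mu_j\lambda_j/n$. The $d_j$ are unit vectors, \eqref{e:iso} holds, and taking its trace gives $\sum_j\nu_j=1$.
\item Draw $j_1,\dots,j_K$ by (S1) and (S2).
\item With $y=n/K$, put
\[
Z\Let y\sum_{i=1}^K\frac1{\lambda_{j_i}},\qquad\mu'\Let\frac yZ\sum_{i=1}^K\frac1{\lambda_{j_i}}\,\delta_{v_{j_i}}.
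\]
\end{enumerate}
Then $\mu'$ is a probability distribution on at most $K$ atoms of $\mu$, and
\[
Z\,\Sigma_{\mu'}=\Sigma^{1/2}S\Sigma^{1/2}.
\]
By \eqref{e:marg}, $\EE Z=n\sum_j\nu_j/\lambda_j=\sum_j\mu_j\le1$, so $\EE\sqrt Z\le1$.

Let $b$ be the largest value of $\tr\Sigma_{\mu'}^{1/2}$ over the finitely many outcomes. Corollary \ref{c:sqrt} gives
\[
\gamma(y)\tr\Sigma^{1/2}\le\EE\bigl[\sqrt Z\,\tr\Sigma_{\mu'}^{1/2}\bigr]\le b\,\EE\sqrt Z\le b.
\]
An outcome that attains $b$ is the required distribution.
\end{proof}

\subsection{Proof of Lemma \ref{l:dual}}
\begin{proof}
A family $q_1,\dots,q_K\in\ell_2^m$ is admissible exactly when the matrix $Q$ with these columns is a contraction. By the Cauchy--Schwarz inequality and its equality case,
\[
\Bigl(\sum_i\norm{Tq_i}^2\Bigr)^{1/2}=\max_{p,\;v_1,\dots,v_K\in\mathcal V}\ \sum_i\sqrt{p_i}\,|v_i^*q_i|,
\]
where $p$ ranges over probability vectors. Fix $p$ and the $v_i$, and let $V$ have columns $\sqrt{p_i}\,v_i$. Multiplying the columns of $Q$ by scalars of modulus one preserves its norm. Hence
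\[
\max_{\norm Q\le1}\sum_i\sqrt{p_i}\,|v_i^*q_i|=\max_{\norm Q\le1}\operatorname{Re}\tr(V^*Q)=\norm V_1.
\]
Since $VV^*=\Sigma_\mu$ for $\mu=\sum_ip_i\delta_{v_i}$, maximizing over $p$ and the $v_i$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
\begin{proof}[Proof of \textup{(i)}]
Let $x_1,\dots,x_m\in X$ be admissible. The map $U\colon\ell_2^m\to X$ with $Ue_i=x_i$ is a contraction. Thus $T_0\Let TU$ satisfies
\[
\Bigl(\sum_{i=1}^m\norm{Tx_i}^2\Bigr)^{1/2}\le\pi_2^{(m)}(T_0),\qquad\pi_2^{(K)}(T_0)\le\pi_2^{(K)}(T).
\]
Consider the compact set
\[
\mathcal V\Let\{v\in\F^m\mid|v^*x|\le\norm{T_0x}\text{ for all }x\}.
\]
By the Hahn--Banach theorem, $\norm{T_0x}=\max_{v\in\mathcal V}|v^*x|$. Also, $\mathcal V$ lies in $(\ker T_0)^\perp$, which has dimension at most $n$.

Lemma \ref{l:dual} provides a finitely supported $\mu$ on $\mathcal V$ with $\tr\Sigma_\mu^{1/2}=\pi_2^{(m)}(T_0)$, and $\rank\Sigma_\mu\le n$. Take $\mu'$ from Theorem \ref{t:atoms} and apply the lemma again:
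\[
\gamma(n/K)\Bigl(\sum_{i=1}^m\norm{Tx_i}^2\Bigr)^{1/2}\le\gamma(n/K)\tr\Sigma_\mu^{1/2}\le\tr\Sigma_{\mu'}^{1/2}\le\pi_2^{(K)}(T_0)\le\pi_2^{(K)}(T).
\]
The supremum over admissible families gives (i).
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Write $K=K_n$ and $N=n^2$, and take $n\ge2$ so large that $K\le N$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\F^n$, normalized by $\EE g_jg_j^*=I$. Define $T\colon\ell_2^n\to\ell_\infty^N$ by $Tx\Let(g_j^*x)_j$. Lemma \ref{l:dual} applies with $\mathcal V=\{g_1,\dots,g_N\}$.

\smallskip
\emph{All $N$ vectors.} Let $\Sigma\Let N^{-1}\sum_jg_jg_j^*$. Since $\EE\norm{g_1}^4\le n(n+2)$,
\[
\EE\tr(\Sigma-I)^2=\frac{\EE\norm{g_1}^4-n}N\le2.
\]
For $s\ge0$ we have $\sqrt s\ge1+\frac12(s-1)-\frac12(s-1)^2$, the difference being $\frac12\sqrt s\,(\sqrt s-1)^2(\sqrt s+2)$. Therefore
\begin{equation}\label{e:lower}
\EE\pi_2(T)\ge\EE\tr\Sigma^{1/2}\ge n-1.
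\end{equation}

\smallskip
\emph{A fixed choice of $K$ vectors.} For $J\subset\{1,\dots,N\}$ with $|J|=K$, let $G_J$ be the matrix with columns $(g_j)_{j\in J}$. For $t\in\R^K$ put
\[
\varphi_J(t)\Let\norm{G_J\diag(t)}_1.
\]
Lemma \ref{l:dual} says that $\pi_2^{(K)}(T)=\max_J\max_{\norm t=1}\varphi_J(t)$.

The function $p\mapsto\EE\tr(\sum_{i\le K}p_ig_ig_i^*)^{1/2}$ is concave and symmetric on the probability simplex, so it is largest at the uniform vector. Hence, for every $J$ and every unit vector $t$,
\[
\EE\varphi_J(t)\le\beta_n\Let\EE\tr\Bigl(\frac1K\sum_{i=1}^Kg_ig_i^*\Bigr)^{1/2}.
\]
By the Marchenko--Pastur theorem \cite[Chapter 3]{BS}, the expected spectral distribution of $K^{-1}\sum_{i\le K}g_ig_i^*$ converges weakly to $\MP_y$. These distributions all have mean $1$, so the square root is uniformly integrable with respect to them. It follows that $\beta_n/n\to\gamma(y)$.

\smallskip
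\emph{The best choice of $K$ vectors.} Choose a $(1/n)$-net $\mathcal N$ of the unit sphere of $\R^K$ with at most $(3n)^K$ points. Each $\varphi_J$ is a seminorm, so
\[
\max_{\norm t=1}\varphi_J(t)\le\frac n{n-1}\max_{t\in\mathcal N}\varphi_J(t).
\]
If $H$ has columns $h_i$ and $\norm t=1$, then
\[
\norm{H\diag(t)}_1\le\sum_i|t_i|\,\norm{h_i}\le\Bigl(\sum_i\norm{h_i}^2\Bigr)^{1/2}.
\]
Thus $\varphi_J(t)$ is a $1$-Lipschitz function of the Gaussian entries. Gaussian concentration \cite[Theorem 5.5]{BLM} gives
\[
\EE\exp\bigl(\theta(\varphi_J(t)-\EE\varphi_J(t))\bigr)\le e^{\theta^2/2}\qquad\text{for all }\theta\in\R.
\]
The expected maximum of $L$ variables obeying this exponential bound is at most $\sqrt{2\log L}$ \cite[Section 2.5]{BLM}. There are at most $(3n^3)^K$ pairs $(J,t)$ with $t\in\mathcal N$, and $K=O(n)$. Consequently,
\begin{equation}\label{e:upper}
\EE\pi_2^{(K)}(T)\le\frac n{n-1}\Bigl(\beta_n+\sqrt{2K\log(3n^3)}\Bigr)=\bigl(\gamma(y)+o(1)\bigr)n.
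\end{equation}

By \eqref{e:lower} and \eqref{e:upper}, some nonzero realization $T_n$ satisfies
\[
\pi_2^{(K)}(T_n)\le\bigl(\gamma(y)+o(1)\bigr)\pi_2(T_n).
\]
Part (i) and the continuity of $\gamma$ give the matching lower bound. This proves (ii). The assertions about $C_\F$ follow from (i), (ii) and $\gamma(1)=8/(3\pi)$.
\end{proof}

\section{Conclusion and future directions}\label{s:end}
We have found the optimal dimension-free constant for computing the $2$-summing norm of a rank-$n$ operator with $K\ge n$ vectors. The bound holds in every dimension, and Gaussian operators into $\ell_\infty^N$ attain it asymptotically. The same constants describe how much a limited auxiliary system can cost in quantum state discrimination.

Three questions are not settled here. The first is the exact value of $C_\F(n,K)$ for fixed $n$. The second is the range $K<n$, where \eqref{e:CB} has an elementary symmetric function in place of the determinant. The third is the best constant for identity operators of $n$-dimensional spaces: Theorem \ref{t:main}(i) applies to them, but our extremal operators are not of this form.

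\end{document}
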